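\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\newcommand{\ini}{\mathrm{in}}
\newcommand{\fin}{\mathrm{fin}}

\begin{document}
\title{The Worst-Case Cost of Graph-Walking Program Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A graph-walking program uses vertex features to steer an agent from one vertex set to another.
Belcak and Wattenhofer gave algorithms that list such programs by length.
We give algorithms whose delay is linear in the program length, and we determine the worst-case time needed to produce a first program on $n$ vertices.
It is $2^{n/2}e^{(1+o(1))\sqrt{(n\ln n)/8}}$ for colour programs and feasible toset programs, and $2^{n\pm O(\log n)}$ for exact toset programs.
The lower bounds are unconditional: shortest programs can be this long, even with a single Boolean feature.
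\end{abstract}

\section{Introduction}

The user of a graph database sometimes knows the answer and is looking for the query.
Picture a dispatcher whose couriers are spread over a network and who can only broadcast instructions such as ``go on to every adjacent depot''.
Which broadcasts take the couriers from their present sites to a prescribed set of sites, and nowhere else?
Belcak and Wattenhofer~\cite{BW} call such sequences of instructions \emph{graph-walking programs}.

Formally, let $G$ be a simple directed graph with a set $V$ of $n$ coloured vertices, and let $\emptyset\ne S,T\subseteq V$.
A \emph{simple toset program} (STP) is a sequence $p=X_1\cdots X_\ell$ of sets of colours; Section~\ref{sec:toset} relates this to criteria on features.
It is a \emph{simple colour program} (SCP) if every $X_t$ is a singleton.
Put $E_p^0=S$, and let $E_p^t$ consist of the out-neighbours of $E_p^{t-1}$ with colour in $X_t$.
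The \emph{endpoint} of $p$ is $E_p=E_p^\ell$.
The program is \emph{feasible} if $\emptyset\neq E_p\subseteq T$ and \emph{exact} if $E_p=T$.
We identify programs that have the same sequence $E_p^0,\dots,E_p^\ell$.

The main results of \cite{BW}, Propositions~2 and~4, state that two mining algorithms are correct and complete, length by length.
In the worst case these algorithms try all programs.
We ask how long one really has to wait.

A \emph{miner} lists each program of a given kind exactly once, by non-decreasing length.
It has \emph{linear delay} if, after preprocessing, it takes time $n^{O(1)}(\ell+1)$ to produce a next program of length $\ell$, or to stop after a last one of that length.
Time is measured on a unit-cost RAM. Write
\[
 \Lambda(n)=2^{n/2}\exp\Bigl((1+o(1))\sqrt{(n\ln n)/8}\Bigr),
\]
where each occurrence has its own $o(1)$ term.

\begin{theorem}\label{thm:main}
Consider graphs with $n$ vertices, $n$ sufficiently large.
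\begin{enumerate}
\item Feasible SCPs, exact SCPs and feasible STPs each have a miner with linear delay that finishes preprocessing and outputs its first program, if there is one, within time $\Lambda(n)$.
On some two-coloured instance, programs of all three kinds exist and all have length at least $\Lambda(n)$.
\item Exact STPs have such a miner with time $2^nn^{O(1)}$ in place of $\Lambda(n)$.
On some instance, exact STPs exist and all have length at least $2^n/n^{O(1)}$.
The instance can be chosen to have two colours, or alternatively to use no colour more than twice.
\item For each of the four kinds, deciding whether a program exists is $\mathsf{PSPACE}$-complete, under the same restrictions on the colouring.
\end{enumerate}
\end{theorem}

No algorithm that writes programs out can therefore beat these miners in worst-case time to the first program, except in the $o(1)$ term and the polynomial factor respectively.
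The theorem also delimits Propositions~1 and~3 of \cite{BW}, which place the problems in $\mathsf{NP}$.
Their verifier runs in time polynomial in the program's length, so that argument requires a polynomial bound on the length.

The difficulty lies in the lower bounds.
Almost every vertex has to store part of a counter, which leaves very few to operate it.
For the second factor of $\Lambda(n)$, the same vertices must also act as a lock that lets the counter advance only after a very long wait.

Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:colour} treats colour programs and develops the constructions, and Section~\ref{sec:toset} treats toset programs and completes the proof.

\section{Related Work}\label{sec:related}

We draw on two subjects: subset constructions for nondeterministic finite automata (NFAs), and enumeration algorithms.

A coloured graph is an NFA in which all transitions into a state carry the same letter.
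Champarnaud~\cite{Ch} bounds the number of reachable subsets of such automata in terms of the sizes of the colour classes.
Martynova and Okhotin~\cite{MO}, studying the determinisation of regular expressions, prove the upper bound $\Lambda(n)$ and the lower bound $2^{n/2+(\sqrt2+o(1))\sqrt{n/\ln n}}$.
Lemma~\ref{lem:count} below is their upper bound.
These results count subsets and give no comparable lower bound on the distance between two subsets.
We show that even the distance can be $\Lambda(n)$.
Cycles of coprime lengths are a classical tool in this area~\cite{Chr,MO}.

Ryzhikov~\cite{Ry} constructs binary $n$-state NFAs in which every word that kills all states has length at least $2^{(n-2)/3}$.
Splitting each state by the last letter read gives colour programs of length about $2^{n/6}$ on $n$ vertices.
We borrow his principle of a descending counter that cheating can only increase.
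The existence of such a word is $\mathsf{PSPACE}$-complete~\cite{KRS}, so for colour programs part~3 of Theorem~\ref{thm:main} is essentially known.
These works do not treat toset programs, in which every union of colours is available as an instruction.

Fernau and Krebs~\cite{FK} and Balun et al.~\cite{BMO} give time lower bounds for NFA universality, and our countdown path comes from \cite{FK}.
Their bounds assume the Exponential Time Hypothesis or its strong form, a refutation of which was announced in 2026~\cite{ETH}.
Our bounds assume nothing, but concern producing a program rather than deciding its existence.

Finally, our miners are built on Eppstein's enumeration of walks~\cite{Ep}, the reverse search of Avis and Fukuda~\cite{AF}, and Uno's alternating output~\cite{Uno}.

\section{Simple Colour Programs}\label{sec:colour}

We first mine SCPs from the graph of their endpoints, and then show that this is optimal.

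\subsection{Preliminaries}

Let the colours be $1,\dots,k$, with $k\le n$.
For $A\subseteq V$, write $N_o(A)$ for its out-neighbours and $C_c(A)$ for its vertices of colour $c$.
We picture the vertices of $E_p^t$ as carrying \emph{tokens}.
We use three published facts.

\begin{description}
\item[Periodicity.] In a digraph with at most $\nu$ vertices, a sequence $A,N_o(A),N_o^2(A),\dots$ takes at most $\mu(\nu)=e^{(1+o(1))\sqrt{\nu\ln\nu}}$ values~\cite{La,Ma}.
\item[Walk listing.] In a digraph with $M$ vertices and arcs, after $O(M\log M)$ preprocessing, the walks between two given vertices can be listed by non-decreasing length.
The $j$-th walk takes time $O(\log j)$ plus time linear in its length~\cite{Ep}.
\item[Correlation.] For a uniformly random word in $\{0,1\}^m$, the probability of an intersection of upward-closed events is at least the product of their probabilities~\cite{Kl}.
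\end{description}

\begin{lemma}[Number of Endpoints, after \cite{MO}]\label{lem:count}
The SCPs of an instance have at most $\Lambda(n)$ distinct endpoints.
\end{lemma}

\begin{proof}
Let blue be a most frequent colour, used $\alpha$ times.
Programs that do not end in blue have at most $M=1+n2^{\min(\alpha,n-\alpha)}\le(n+1)2^{n/2}$ endpoints.
Every other program is one of these followed by blue instructions, after the first of which the tokens move inside the blue subgraph.
This gives at most $\min(2^\alpha,M\mu(\alpha))$ further endpoints.

If $\alpha>n/2+n^{2/3}$, then $M\mu(\alpha)\le2^{n/2}$ for large $n$.
Otherwise bound the minimum by the geometric mean, which is at most $2^{n/2}\sqrt{(n+1)\mu(\alpha)}$, and use $\ln\mu(\alpha)\le(1+o(1))\sqrt{(n/2)\ln n}$. \qed
\end{proof}

\subsection{Endpoint Walk Enumeration}

\begin{algorithm}[h]
\caption{Endpoint Walk Enumeration}\label{alg:ewe}
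search from $S$ to build the digraph of non-empty endpoints, with an arc $A\to C_c(N_o(A))$ labelled $c$ whenever the latter set is non-empty\;
add a terminal, with an arc from each $A\subseteq T$ (feasible) or from $A=T$ (exact)\;
list the walks from $S$ to the terminal by length, and output their labels\;
\end{algorithm}

\begin{proposition}\label{prop:ewe}
Algorithm~\ref{alg:ewe} mines feasible or exact SCPs with linear delay.
Preprocessing and the first output take time at most $\Lambda(n)$.
\end{proposition}

\begin{proof}
Walks with $\ell+1$ arcs correspond bijectively to the required programs of length $\ell$.
If the $j$-th program has length $\ell$, then $j\le(n+1)^{\ell}$, so walk listing gives linear delay.
Lemma~\ref{lem:count} bounds the number of vertices of the digraph, and hence the length of a shortest walk.
Polynomial factors are absorbed by $\Lambda(n)$. \qed
\end{proof}

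\subsection{Queue Machines}

All our lower bounds simulate a small controller attached to a long queue.
For binary words, $x\le y$ denotes the bitwise order.

\begin{definition}[Queue Machine]
A queue machine has a queue length $m\ge11$ coprime to $6$, and a CNF formula $\Phi$ with non-empty clauses.
The variables of $\Phi$ are a register $\kappa$ (a tuple of bits), its next value $\kappa'$, bits $i$ and $o$, and auxiliary bits.
The \emph{size} $s$ is the number of literal occurrences in $\Phi$.
A \emph{configuration} is a pair $(\kappa,x)$ with $x=x_0\cdots x_{m-1}\in\{0,1\}^m$.
An initial configuration $(\kappa^\ini,x^\ini)$ and a final one $(\kappa^\fin,x^\fin)$ are specified.
\end{definition}

\begin{definition}[Moves and Runs]
A \emph{step} is a tuple $(\kappa,i,o,\kappa')$ that extends to a satisfying assignment of $\Phi$.
It takes $(\kappa,x)$ to $(\kappa',x_1\cdots x_{m-1}o)$ by a \emph{move} if $i=x_0$, and by a \emph{loose move} if $i\ge x_0$.
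A \emph{run} is a sequence of moves from the initial to the final configuration.
A \emph{loose run} is a sequence of loose moves from the initial configuration to some $(\kappa^\fin,x)$ with $x\le x^\fin$.
\end{definition}

A Boolean circuit recognising the steps yields a formula of size linear in its number of gates and inputs, with one auxiliary variable per gate.
We always include the clause $\neg v\vee v$ for each variable $v$, and list $\neg i\vee i$ first.
We group consecutive steps into \emph{revolutions} of $m$ steps.

\begin{definition}[Density]
A machine is \emph{$\gamma$-dense} if, in each configuration reachable from the initial one by loose moves, any $\gamma$ cyclically consecutive queue positions hold at least three ones.
\end{definition}

\begin{lemma}[Dense Counter]\label{lem:counter}
For $10\le\gamma\le m$ there is a $\gamma$-dense machine of size $O(\gamma+\log m)$ that has a run, and whose loose runs all have at least $2^{m-4}(1-\gamma^32^{-\gamma})^m-1$ moves.
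\end{lemma}

\begin{proof}
Let $\mathcal F$ consist of the words of length $m$ that begin with $1111$ and have at least four ones in every window of $\gamma$ consecutive positions.
Shifting a $1$ into a window never lowers its count, so cyclic windows also contain four ones.
All the conditions are upward closed, and a random window fails with probability at most $\gamma^32^{-\gamma}$.
By correlation, $|\mathcal F|\ge2^{m-4}(1-\gamma^32^{-\gamma})^m$.

Call position $\pi$ of $y\in\mathcal F$ \emph{lowerable} if $y_\pi=1$ and $y_0\cdots y_{\pi-1}01\cdots1\in\mathcal F$.
By the observation on shifting, this holds exactly when $y_\pi=1$ and the (at most) $\gamma-1$ preceding bits include four ones.
A lexicographically smaller member of $\mathcal F$ first differs from $y$ at a lowerable position, since $\mathcal F$ is upward closed.
Hence the predecessor of $y$ in $\mathcal F$ is $y_0\cdots y_{\pi-1}01\cdots1$ for the last lowerable $\pi$.

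The register holds the position in the revolution, a flag, and the last $\gamma-1$ bits $i$ of this revolution, padded with zeros.
While the flag is down, the machine either sets $o=i$ or, at a lowerable position, sets $o=0$ and raises the flag.
Afterwards it sets $o=1$, and it has no step at a lowerable position.
A revolution can end only with the flag raised, and the register is then reset to $\kappa^\ini=\kappa^\fin$.
A circuit of size $O(\gamma+\log m)$ recognises these steps.
Put $x^\ini=1^m$, and let $x^\fin$ be the lexicographically least member of $\mathcal F$.
Descending through $\mathcal F$ is a run.

A complete revolution of loose moves that starts with queue $x\in\mathcal F$ reads some $y\ge x$.
Then $y\in\mathcal F$, and the new queue is the predecessor of $y$.
So the queue stays in $\mathcal F$, and its rank drops by at most one per revolution.
The only $x\in\mathcal F$ with $x\le x^\fin$ is $x^\fin$, so a loose run has at least $|\mathcal F|-1$ revolutions.

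Part way through a revolution the queue is $x_\pi\cdots x_{m-1}o_0\cdots o_{\pi-1}$, where $o_a\ge x_a$ for all but at most one $a$.
Every cyclic window thus retains three ones. \qed
\end{proof}

Next we encode steps by binary words.

\begin{definition}[Frame]
Let $L$ be the least power of two with $L\ge4s+2$. Consider the pattern
\[
 11{*}100\,(1{*}10)^{s-1}\,(10)^{(L-4s-2)/2},
\]
with positions $1,\dots,L$.
Assign its stars in order to the literal occurrences of $\Phi$, clause by clause, and let $j(d)$ be the position of occurrence $d$.
A \emph{frame} replaces each star by a bit, so that every clause has a \emph{marked} occurrence, meaning one whose bit is $1$.
\end{definition}

A frame begins with $1$ and ends with $10$.
It contains $00$ only at positions 5--6.
It can contain $1111$ only at positions 1--4, and does so exactly when the first occurrence of $\neg i$ is marked.

The \emph{checker} is a partial deterministic automaton that can read precisely the prefixes of concatenations of frames, and is in its initial state $q_0$ precisely after whole frames.
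It needs $O(L)$ states, recording the position in the frame and whether the current clause has a mark.

We now build a graph $\Gamma$ with two kinds of vertices, \emph{plain} vertices and \emph{gates}.
\emph{Reading} the letter $1$ moves tokens to all out-neighbours, and reading $0$ moves them to plain out-neighbours only.
Vertices are plain unless stated otherwise.
\begin{itemize}
\item \emph{Sink.} A cycle on two vertices $\bot_0,\bot_1$.
\item \emph{Clock.} A cycle $c_0\to\dots\to c_{L-1}\to c_0$.
Each occurrence $d$ has a gate $g_d$, with an edge $c_{j(d)-1}\to g_d$.
\item \emph{Countdown.} A path $z_{2L}\to\dots\to z_0\to\bot_0$, where $z_0$ is a gate.
For complementary occurrences $d,e$ with $j(d)<j(e)$, add $g_d\to z_{j(e)-j(d)-1}$.
If $d$ asserts a value for a bit of $\kappa'$, and $e$ asserts the opposite value for that bit of $\kappa$, add $g_d\to z_{L+j(e)-j(d)-1}$.
\item \emph{Ring.} Vertices $\rho_a$ for $a\in\mathbb Z_m$, with $\rho_a\to\rho_{a+1}$ for $a\ne5$.
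Two gates $\rho_5',\rho_6'$ form the paths $\rho_4\to\rho_5'\to\rho_6$ and $\rho_5\to\rho_6'\to\rho_7$.
\item \emph{Test.} A path from $\rho_0$ through four new gates to $\bot_0$.
\item \emph{Write.} A path $f_1\to\dots\to f_{L-1}\to\rho_L$, with $g_d\to f_{j(d)+1}$ for each occurrence $d$ of the positive literal $o$.
\end{itemize}
The graph has $m+O(s)$ vertices. Represent a configuration by
\[
 [\kappa,x]=\{c_0\}\cup\{z_{j(e)}: e\in Z(\kappa)\}\cup\{\rho_{-aL}:x_a=1\},
\]
where $Z(\kappa)$ is the set of occurrences of unprimed register literals that are false under $\kappa$.
Both literals of every variable occur, and $L$ is invertible modulo $m$.
Thus $[\kappa,x]\subseteq[\tilde\kappa,\tilde x]$ if and only if $\kappa=\tilde\kappa$ and $x\le\tilde x$.

If a frame marks no complementary pair, its marks determine a satisfying assignment of $\Phi$, and we say that it \emph{encodes} the corresponding step.
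Every step is encoded by some frame.

\begin{lemma}[One Frame]\label{lem:frame}
Read a frame in $\Gamma$, starting from $[\kappa,x]$.
If it encodes a loose move from $(\kappa,x)$ to $(\kappa',x')$, the result is $[\kappa',x']$.
Otherwise the result meets the sink.
\end{lemma}

\begin{proof}
The clock returns to $c_0$, and the last letter leaves all gates empty.
The gate $g_d$ is occupied only at time $j(d)$, and then exactly when $d$ is marked.

A countdown token tries to enter $z_0$ at time $j(e)$ if $e\in Z(\kappa)$, or if an earlier occurrence complementary to $e$ is marked.
It succeeds exactly when $e$ is marked.
So the countdown avoids the sink if and only if the frame encodes a step from $\kappa$.
In that case its remaining tokens are those launched by literals of $\kappa'$.
At time $L$ they occupy exactly the $z_{j(e)}$ with $e\in Z(\kappa')$.

A token crosses the test path only on $1111$, so it must leave $\rho_0$ at time $0$.
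For an encoded step this happens exactly when $x_0=1$ and $i=0$.

A token at $\rho_4$ reaches $\rho_7$ three letters later unless the first two of them are $00$.
This erases only the token that is at $\rho_4$ at time $4$, which started at $\rho_0$.
A token that starts at $\rho_5$ survives, since the frame begins with $1$.
Tokens at $\rho_4$ at times $L-2$ and $L-1$ end at $\rho_6$ and $\rho_5$ respectively, since the frame ends with $10$.
Hence for $a\neq0$ the token of $x_a$ moves from $\rho_{-aL}$ to $\rho_{-(a-1)L}$.
Finally, the write path fills $\rho_L=\rho_{-(m-1)L}$ at time $L$ exactly when $o=1$. \qed
\end{proof}

\subsection{Long Colour Programs}

We now slow $\Gamma$ down.
Between two letters, the ring's tokens spin on cycles of different lengths, and each cycle has a short stretch that must be empty when the spinning stops.
Density leaves only one rotation in which this is possible.

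\begin{lemma}[Wheels]\label{lem:wheels}
Take a machine of size $s$ and odd integers $\lambda_1,\dots,\lambda_r>\gamma+2$ such that
\[
 R:=m-\sum_{j=1}^r(\lambda_j-\gamma-2)\ge0 .
\]
If $r>0$, assume that the machine is $\gamma$-dense.
Let $P=\operatorname{lcm}(\lambda_1,\dots,\lambda_r)$, with $P=1$ if $r=0$.
There is a two-coloured instance on at most $2m+R+r(\gamma+2)+O(s)$ vertices with these properties.
\begin{enumerate}
\item A run yields an exact SCP.
\item A feasible SCP of length $\ell$ yields a loose run with at most $\ell/P$ moves.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $\Gamma$ together with the checker as an NFA over $\{0,1\}$ with transition function $\delta$, sending the missing transitions of the checker to $\bot_0$.
Put $S=[\kappa^\ini,x^\ini]\cup\{q_0\}$ and $T=[\kappa^\fin,x^\fin]\cup\{q_0\}$.
By Lemma~\ref{lem:frame}, a run gives a word $w$ with $\delta(S,w)=T$, and every $w$ with $\delta(S,w)\subseteq T$ encodes a loose run.

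Call a set $\delta(S,w)$ \emph{safe} if it avoids the sink.
We claim that, for a $\gamma$-dense machine, a safe set meets any $\gamma$ consecutive terms of the list
\begin{equation}\label{eq:list}
 \rho_0,\ \rho_{-L},\ \rho_{-2L},\ \dots,\ \rho_{-(m-1)L}.
\end{equation}
Indeed, $w$ consists of whole frames leading to a reachable configuration $(\kappa,x)$, followed by $j<L$ letters of a frame.
By the proof of Lemma~\ref{lem:frame}, $\rho_{j-aL}$ is then occupied whenever $x_a=1$, except possibly when $a=0$ or $j-aL\equiv6\pmod m$.
Consecutive terms of \eqref{eq:list} correspond to cyclically consecutive values of $a$.
Among $\gamma$ such values, three have $x_a=1$ and at most two are exceptional.
This proves the claim.

\emph{The graph.}
The states of the NFA are the red vertices, with no edges between them.
A \emph{wheel} of length $\lambda$ is a cycle of blue vertices $\omega_j\to\omega_{j+1}$, $j\in\mathbb Z_\lambda$.
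A red vertex $v$ \emph{feeds slot} $j$ if there is an edge $v\to\omega_{j+1}$.
Slot $j$ \emph{delivers to} $v$ if there is an edge $\omega_{j-1}\to v$.

Make one wheel of each length $\lambda_1,\dots,\lambda_r$, connected as follows.
\begin{itemize}
\item Slots $1,\dots,\gamma$ deliver to $\bot_0$.
\item Slots $0$ and $\gamma+1$ are fed by every clock vertex.
\item The other slots are fed, one each and in order, by consecutive terms of \eqref{eq:list}.
Different wheels use disjoint parts of the list.
If $a\notin\{0,4,5\}$, the slot fed by $\rho_a$ delivers to $\rho_{a+1}$, and we call $\rho_a$ \emph{carried}.
\end{itemize}
Each state $v$ that is not carried also feeds slot $0$ of a private wheel of length $2$, whose slot $b\in\{0,1\}$ delivers to all of $\delta(v,b)$.
There are $m+O(s)$ red vertices and at most $m-R+r(\gamma+2)+2R+O(s)$ blue ones, as required.

\emph{Its programs.}
A \emph{stride} of length $u$ consists of $u-1$ blue instructions and then a red one.
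From a red set, a stride of length $1$ destroys all tokens.
For $u\ge2$, it takes a token that feeds slot $j$ to the vertices to which slot $j+u$ delivers.
In particular, such a stride keeps an occupied sink occupied.

Suppose that $u\ge2$ and $P\mid u$.
A carried state has $\delta(\rho_a,0)=\delta(\rho_a,1)=\{\rho_{a+1}\}$, so the stride acts on red sets exactly as the letter $u\bmod2$.
Replacing $0$ and $1$ by strides of lengths $2P$ and $3P$ proves item~1.

Now apply a stride of length $u\ge2$ to a safe set, and suppose that the result avoids the sink.
On the wheel of length $\lambda_j$, none of the slots $1-u,\dots,\gamma-u$ can have received a token.
Slots $0$ and $\gamma+1$ did receive one.
So this interval either equals $\{1,\dots,\gamma\}$ or lies among the slots fed by \eqref{eq:list}, and the claim excludes the latter.
Thus $\lambda_j\mid u$ for all $j$, and $P\mid u$.

Since $S$ and $T$ are red, a feasible program is a sequence of strides of length at least $2$, none of which ends with the sink occupied.
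By induction, every stride has length divisible by $P$ and ends in a safe set.
The parities of the lengths form a word $w$ with $|w|\le\ell/P$ and $\delta(S,w)\subseteq T$.
This proves item~2. \qed
\end{proof}

\begin{proposition}\label{prop:longscp}
For every large $n$, some two-coloured instance with $n$ vertices has an exact SCP, and all its feasible SCPs have length at least $\Lambda(n)$.
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:counter} with $\gamma=\lceil\frac12\log_2m+3\log_2\log_2m\rceil$.
For large $m$ we have $\gamma^32^{-\gamma}\le m^{-1/2}$.
So $s=O(\log m)$, and loose runs have at least $2^{m-O(\sqrt m)}$ moves.

As wheel lengths take the primes above $\gamma+2$ in increasing order, for as long as $R\ge0$.
If then $R\ge2$, add a wheel whose length is the odd one of $R+\gamma+1$ and $R+\gamma+2$.
Now $R\le1$.

Let $y$ be the last of the consecutive primes taken.
The prime number theorem gives $y^2/(2\ln y)\sim m$, and hence
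\[
 y\sim\sqrt{m\ln m},\qquad r\sim\frac{2y}{\ln m},\qquad \ln P\ge(1-o(1))y .
\]
Put $Y=\sqrt{m\ln m}/\ln2$, so that $r(\gamma+2)\sim Y$.
Lemma~\ref{lem:wheels} gives an instance with at most $2m+(1+o(1))Y$ vertices that has an exact SCP.
The length $\ell$ of each of its feasible SCPs satisfies
\[
 \log_2\ell\ \ge\ m-O(\sqrt m)+\log_2P\ \ge\ m+(1-o(1))Y .
\]
Admissible values of $m$ are at most $4$ apart.
Given $n$, we can therefore choose $m=n/2-(\frac12+o(1))Y$ so that the instance has at most $n$ vertices, and pad it with isolated ones.
Then $\log_2\ell\ge n/2+(\frac12-o(1))Y$, and $\frac12Y\ln2\sim\sqrt{(n\ln n)/8}$. \qed
\end{proof}

\section{Simple Toset Programs}\label{sec:toset}

In \cite{BW}, vertices have vectors of totally ordered features, and a criterion is built from comparisons by conjunction and disjunction.
Regard each feature vector as a colour, treating a missing feature as one more value.
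Every criterion selects a set of colours, and every set of colours is selected by a disjunction of conjunctions of equalities.
Our STPs are therefore those of \cite{BW}.

\begin{definition}[Reduced Program]
An STP $p=X_1\cdots X_\ell$ is \emph{reduced} if each $X_t$ is precisely the set of colours of $E_p^t$.
\end{definition}

Every STP is identified with exactly one reduced STP, so it suffices to list these.

\begin{proposition}\label{prop:tosetminers}
Both kinds of STP can be mined with linear delay.
\begin{enumerate}
\item For feasible STPs, preprocessing and the first output take time at most $\Lambda(n)$.
Moreover, feasible STPs and feasible SCPs have the same set of lengths.
\item For exact STPs, they take time $2^nn^{O(1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $p$ be a reduced feasible STP that is not an SCP, and let $X_t$ be its last instruction with more than one colour.
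Some walk from $S$ obeys all of $p$, so some colour can be deleted from $X_t$ without emptying the endpoint.
Delete the least such colour to obtain the \emph{parent} of $p$.
The parent is feasible, and it is reduced because its later instructions are singletons.
The reduced feasible STPs of length $\ell$ thus form a forest whose roots are the feasible SCPs of length $\ell$.

Every child of $p$ adds one colour to an instruction that is followed only by singletons, so there are at most $k\ell$ candidates.
A forward sweep computes all $E_p^t$.
A backward sweep computes, for all $t$ and $v$, the endpoint of $X_{t+1}\cdots X_\ell$ started from $\{v\}$.
With these tables, the effect of changing one instruction can be found in time $n^{O(1)}$.
This suffices to test whether a candidate is reduced, is feasible, and has parent $p$.
So all children are found in time $n^{O(1)}(\ell+1)$, each stored as a pair of a position and a colour.

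Obtain the roots from Algorithm~\ref{alg:ewe} and traverse each tree depth first.
Output nodes of even depth on entry and nodes of odd depth on exit.
Only a bounded number of tree edges are traversed between outputs, which gives linear delay.

2. Form a digraph on the pairs $(A,j)$ with $A\subseteq V$ and $0\le j\le k$.
It has the arcs $(A,k)\to(N_o(A),0)$ and, for $1\le j\le k$, the arcs $(A,j-1)\to(A,j)$.
If $C_j(A)\ne\emptyset$, it also has the arc $(A,j-1)\to(A\setminus C_j(A),j)$.
A walk decides, for one colour at a time, whether to keep it, and has a choice only for colours that are present.
Hence the walks from $(S,k)$ to $(T,k)$ with $(k+1)\ell$ arcs correspond bijectively to the reduced exact STPs of length $\ell$.

The digraph has size $O(n2^n)$, and at most $2^{n(\ell+1)}$ programs have length at most $\ell$.
Walk listing gives the result. \qed
\end{proof}

The larger bound for exact STPs is needed already for one Boolean feature.
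Exactness can force one colour to be selected at every step, so a bit of the queue costs one vertex rather than two.

\begin{lemma}[Two Colours]\label{lem:boolean}
For a machine of size $s$ there is a two-coloured instance on $m+O(s)$ vertices in which a run yields an exact STP, and an exact STP of length $\ell$ yields a loose run with at most $\ell$ moves.
\end{lemma}

\begin{proof}
Colour $\Gamma$ with the colours ``plain'' and ``gate''.
Add an edge $c_{j-1}\to z_0$ for each position $j$ at which the frame pattern has a fixed $0$.
Add a component whose vertices are the pairs $(q,b)$ of a checker state and a bit, with $(q,b)$ a gate exactly when $b=1$.
It has an edge $(q,b)\to(q',b')$ whenever the checker goes from $q$ to $q'$ on $b'$.
On reading a word $w$, its tokens follow the checker along all words $w'\le w$.
Put $S=[\kappa^\ini,x^\ini]\cup\{(q_0,0)\}$ and $T=[\kappa^\fin,x^\fin]\cup\{(q_0,0)\}$.

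The letters $0$ and $1$ are the instructions $\{\text{plain}\}$ and $\{\text{plain},\text{gate}\}$.
A concatenation of frames never uses the new edges into $z_0$, and leaves exactly $(q_0,0)$ occupied in the new component.
By Lemma~\ref{lem:frame}, a run therefore gives an exact STP.

Conversely, an exact STP keeps the clock alive.
So each of its instructions contains ``plain'', and it is a binary word $w$.
Since $(q_0,0)\in T$, we have $w\ge w'$ for some concatenation of frames $w'$.
A $1$ at a fixed $0$ of the pattern would put $z_0$ or a sink vertex into the endpoint.
Hence $w$ differs from $w'$ only by additional marks, and is itself a concatenation of frames.
By Lemma~\ref{lem:frame} it encodes a loose run. \qed
\end{proof}

At the other extreme, suppose that all colours are distinct.
An exact STP of length $\ell\ge1$ then exists if and only if $T\subseteq N_o^\ell(S)$, so a shortest one has length at most $\mu(n)=2^{o(n)}$.
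We show that allowing colours to occur twice restores the full bound.
Here a program is free to discard most tokens, so we use machines that cannot afford to lose any.

\begin{definition}[Conservative Machine]
A machine is \emph{conservative} if it meets three conditions.
\begin{enumerate}
\item The words $x^\ini$ and $x^\fin$ have the same number $W$ of ones.
\item The register has a bit $h$, the \emph{hand}, which is $0$ in $\kappa^\ini$ and $\kappa^\fin$.
Every step satisfies $h+i=h'+o$.
\item Every sequence of steps taking the register from $\kappa^\ini$ to $\kappa^\fin$, regardless of the queue, consists of whole revolutions.
In each of them, the initial hand and the $m$ bits $i$ sum to $W$.
\end{enumerate}
\end{definition}

\begin{lemma}[Conservative Counter]\label{lem:conservative}
There is a conservative machine of size $O(\log m)$ that has a run, and whose runs all have at least $2^m/(m+1)$ moves.
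\end{lemma}

\begin{proof}
Let $W=(m-1)/2$, $x^\ini=1^W0^{m-W}$ and $x^\fin=0^{m-W}1^W$.
Order the words with $W$ ones as binary numbers, least significant bit first.
The successor of $0^a1^b0w$, where $b\ge1$, is $1^{b-1}0^{a+1}1w$.

The machine spends one revolution copying the queue and measuring $a$ and $b$.
If the word has no such form, it clears its counters and halts in $\kappa^\fin$.
Otherwise it transfers a $1$ from position $a+b-1$ to $a+b$, then from $a+j$ to $j$ for $j=0,\dots,b-2$, and starts again.
A transfer takes two revolutions.
The first picks up the $1$ with $(h,i,h',o)=(0,1,1,0)$, and the second puts it down with $(1,0,0,1)$.
All other steps have $h'=h$ and $o=i$.

One more counter forms the sum in condition~3, and a revolution may end only if this sum is $W$.
That check never fails on the true queue.
A constant number of counters of $O(\log m)$ bits suffices.
A run scans all $\binom mW\ge2^m/(m+1)$ words. \qed
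\end{proof}

\begin{lemma}[Colours Used at Most Twice]\label{lem:pairs}
For a conservative machine of size $s$ there is an instance on $m+O(s)$ vertices, using no colour more than twice, that has an exact STP of length $\ell$ if and only if the machine has a run with $\ell/3$ moves.
\end{lemma}

\begin{proof}
\emph{Blocking.}
Let $H$ be a digraph with vertex sets $S_0,T_0$ and a relation ``$u$ blocks $v$''.
A \emph{history} is a sequence $B_0=S_0,B_1,\dots,B_\ell=T_0$ with $B_{t+1}\subseteq N_o(B_t)$, in which no vertex of $B_t$ blocks a vertex of $B_{t+1}$.

Give the vertices of $H$ distinct colours.
Add two cycles $\sigma_0\rightleftarrows\sigma_1$ and $\bot_0\rightleftarrows\bot_1$, where $\sigma_b$ and $\bot_b$ share a new colour for each $b$.
Give each vertex $v$ that can be blocked a twin $v^*$ of the same colour.
The twin has edges from all blockers of $v$, and an edge to $\bot_0$.
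Put $S=S_0\cup\{\sigma_0,\sigma_1\}$ and $T=T_0\cup\{\sigma_0,\sigma_1\}$.

An exact STP always selects the colours of both $\sigma_0$ and $\sigma_1$.
It can therefore never enter a twin, as the endpoint would then contain a twin or some $\bot_b$.
So its sets $E_p^t$, restricted to $H$, form a history.
Conversely, given a history, selecting the colours of $B_t\cup\{\sigma_0,\sigma_1\}$ at each time $t$ reaches exactly these sets.
It remains to build an $H$ whose histories simulate runs.

\emph{The graph $H$.}
\begin{itemize}
\item Each clause $C$ is a vertex, with a cycle $C\to d\to d'\to C$ for each of its literal occurrences $d$.
The vertex $d$ blocks $e'$ whenever $d$ and $e$ are complementary.
\item Register bit $j$ has vertices $r_j^0,r_j^1,r_j',r_j''$, with a cycle $r_j^b\to r_j'\to r_j''\to r_j^b$ for each $b\in\{0,1\}$.
The vertex $r_j^b$ blocks each $d$ that asserts $\kappa_j\ne b$.
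It is blocked by $d'$ whenever $d$ asserts $\kappa_j'\ne b$.
\item There is a cycle $\rho_a\to\rho_{a+1}$, $a\in\mathbb Z_m$, and a vertex $\eta$.
There are four \emph{routes} of three edges, each guarded by two literals:
\[
\begin{array}{c|cccc}
\text{route}&\ \rho_0\text{ to }\rho_3\ &\ \rho_0\text{ to }\eta\ &\ \eta\text{ to }\eta\ &\ \eta\text{ to }\rho_3\\ \hline
\text{guards}&i,\ o&i,\ \neg o&h,\ h'&h,\ \neg h'
\end{array}
\]
The first route runs along the cycle, and the others have new interior vertices.
The third vertex of a route is blocked by each $d$ that is an occurrence of the negation of one of its guards.
The third vertex of the route from $\rho_0$ to $\eta$ is also blocked by all vertices $C$ and $d'$.
\end{itemize}
Represent $(\kappa,x)$ by all clause vertices, the vertices $r_j^{\kappa_j}$, the $\rho_{-3a}$ with $x_a=1$, and $\eta$ if $h=1$.
Let $S_0$ and $T_0$ represent the initial and final configurations.
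Including twins, there are $m+O(s)$ vertices.

A move is simulated in three time units.
Fix a satisfying assignment for it and visit all true occurrences.
Move the register tokens to the new values, send the tokens at $\rho_0$ and $\eta$ along the routes whose guards hold, and advance the other tokens along the cycle.
Nothing is blocked, so a run gives a history.

\emph{From histories to runs.}
In a history, every clause component and register component is occupied at all times, because it is occupied at the end.
In particular $3\mid\ell$.
If $d'\in B_{3t+2}$, then $d\in B_{3t+1}$.
These occurrences $d$ therefore contain no complementary pair, and they meet every clause.
They define a step, with bits $h_t,i_t,h_t',o_t$.
The blocks involving the $r_j^b$ force these steps to take the register from $\kappa^\ini$ to $\kappa^\fin$.

The third vertex of the route from $\rho_0$ to $\eta$ can be entered only at times $\equiv2\pmod3$.
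So $\eta$ is occupied only at multiples of $3$.
Call the vertices of $B_{3t}$ among $\eta$ and the $\rho_a$ the \emph{data tokens}.
Each data token at time $3t+3$ descends from one at time $3t$.
Each one at time $3t$ has at most one such descendant: $\rho_a$ with $a\ne0$ can only reach $\rho_{a+3}$, and the two routes leaving $\rho_0$, or leaving $\eta$, have incompatible guards.
There are $W$ data tokens at both ends of the history.
Hence there are always $W$, and every one of them has a descendant.

The guards now show that a token at $\rho_0$ at time $3t$ forces $i_t=1$, and a token at $\eta$ forces $h_t=1$.
Let a revolution begin at step $t$.
Let $x$ be the word represented by the tokens on the cycle at time $3t$, and let $\hat h\in\{0,1\}$ indicate whether $\eta$ is occupied.
Then $\hat h\le h_t$ and $x_a\le i_{t+a}$ for $0\le a<m$.
The left-hand sides sum to $W$, and by condition~3 so do the right-hand sides.
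All these inequalities are therefore equalities.

If the occupancies of $\eta$ and $\rho_0$ equal $h$ and $i$, then the guards and $h+i=h'+o$ make those of $\eta$ and $\rho_3$ equal $h'$ and $o$ three time units later.
By induction through each revolution, every step is a move between the represented configurations, and the steps form a run. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Part~1 follows from Propositions~\ref{prop:ewe}, \ref{prop:longscp} and~\ref{prop:tosetminers}(1).

The miner in part~2 is Proposition~\ref{prop:tosetminers}(2).
For two colours, apply Lemma~\ref{lem:boolean} to the machine of Lemma~\ref{lem:counter} with $\gamma=\lceil2\log_2m\rceil$, whose loose runs have $\Omega(2^m)$ moves.
For colours used at most twice, apply Lemma~\ref{lem:pairs} to the machine of Lemma~\ref{lem:conservative}.
In both cases we can take $m=n-O(\log n)$ and pad with isolated vertices.

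For part~3, a nondeterministic algorithm guesses instructions while storing only the current endpoint.
This gives membership in $\mathsf{NPSPACE}=\mathsf{PSPACE}$~\cite{Sa}.
For hardness, take a deterministic polynomial-space Turing machine with a unique accepting configuration, in which it idles.
Build a queue machine with $m=11$, an all-zero queue, and $h=h'=i=o=0$ in every step.
Its register holds the configuration of the Turing machine and a step counter modulo $m$, which is zero in $\kappa^\ini$ and $\kappa^\fin$.
This machine is conservative and has polynomial size.
Its loose runs are runs, and one exists exactly when the input is accepted.
Now apply Lemma~\ref{lem:wheels} with $r=0$, Proposition~\ref{prop:tosetminers}(1), and Lemmas~\ref{lem:boolean} and~\ref{lem:pairs}.
All three constructions take polynomial time. \qed
\end{proof}

\section{Conclusion}

All four kinds of simple graph-walking program can be mined with linear delay and with an essentially optimal wait for the first program.
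For three kinds we determined that wait up to the constant in the second term of its exponent, and for exact toset programs up to a polynomial factor.

Exact toset programs stand apart.
If no colour is used more than twice, SCPs have only $O(n)$ endpoints, so the other three miners need polynomial preprocessing.
Exact toset programs can still need length $2^n/n^{O(1)}$.

We have not determined the polynomial factor in this last bound.
We also leave open whether the existence of a program can be decided substantially faster than a program can be written down.

\end{document}
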